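# Line Search Filter Methods for Nonlinear Programming: Dimension-Free Local Convergence and the $\ell_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler showed that second order corrections let their line search filter method take full steps near a regular solution, whichever norm measures the constraint violation. We determine how this result depends on the number $m$ of constraints. We consider runs started near the solution of a uniformly regular equality constrained problem, with averaged objective and norms. Hessians are exact, corrections reuse the KKT matrix, and restoration steps are bounded by a multiple of the violation. With the $\ell_1$ norm, all steps are full in a maximum-norm neighborhood whose radius is independent of $m$. With the $\ell_p$ norm, $p>1$, and a fixed number $q$ of corrections, the worst-case radius is $\Theta(m^{-(1-1/p)/q})$. From a fixed small distance, the worst-case number of iterations without a full step is then $\Theta(m^{1-1/p}\log m)$. For absolute norms that are not uniformly equivalent to multiples of $\ell_1$, no scaling or choice of parameters gives a dimension-free radius with fixed $q$. For each $p>1$ we also construct a problem in $L^\infty$ on which the method converges, but only sublinearly.

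**Keywords:** nonlinear programming – filter method – Maratos effect – second order correction – mesh independence – lower bound

## 1 Introduction

The filter methods of Fletcher and Leyffer [5] judge a trial point by two numbers, the objective value $f(x)$ and the constraint violation $\theta(x)=\|c(x)\|$. Like merit function methods, they may reject Newton steps arbitrarily close to a solution. This is the Maratos effect [9]. Wächter and Biegler [14] proved that second order corrections remove the effect from the line search filter method underlying IPOPT [15]: if the iterates converge to a regular solution and the Hessians are asymptotically exact, then all steps are eventually full.

That theorem holds for every norm, and it does not say when full steps begin. Since the method is designed for large problems, one would like this to be independent of the dimension. For Newton's method without globalization, such mesh independence is classical [1, 3]. In this paper we show that the filter line search preserves it for the $\ell_1$ norm, and essentially for no other absolute norm.

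Our setting is made precise in Algorithm I and Assumptions U. The problem is uniformly regular, Hessians are exact, and up to $q$ corrections are computed with the current KKT matrix. Restoration steps are bounded by a multiple of the violation. The run starts near the solution, with no inherited filter entries. We obtain the following results.

- For the averaged $\ell_1$ norm, every step is full and convergence is quadratic within a dimension-free radius (Theorem 1).
- For the averaged $\ell_p$ norm with $p>1$ and fixed $q$, the radius shrinks like $m^{-(1-1/p)/q}$. From a fixed distance, the number of iterations without a full step can be of order $m^{1-1/p}\log m$. The best dimension-free bound on the mean square error is of order $k^{-p/(p-1)}$. In each case the upper and lower bounds match (Theorems 1–3).
- A family of absolute norms admits a dimension-free radius, for fixed $q$ and some scaling and choice of parameters, exactly when it is uniformly equivalent to multiples of $\ell_1$ (Theorem 4 and Corollary 2).
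- For problems posed in $L^\infty$ and $p>1$, even the asymptotic conclusion of [14] can fail (Theorem 5).

The reason is that an error of size $u$ in a fraction $s$ of the components changes the objective by about $su^2$. The corrected step leaves a violation of about $s^{1/p}u^{q+2}$. The second quantity is small relative to the first, uniformly in $s$, only if $p=1$.

Fast local convergence has also been proved for a Lagrangian filter [13], for nonmonotone filters [6, 11], and for a modified merit function line search [2]. These results concern one fixed finite-dimensional problem. Lubkoll, Schiela, and Weiser [8] prove fast local convergence in function space for a composite step method, which uses no filter. It is known that old filter entries can block good steps [5, 15]. We are not aware of earlier bounds that relate this blocking, or the Maratos effect, to the norm and the dimension.

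Section 2 states the algorithm. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 contains the example in function space.

*Notation.* Variables lie in $X=L^\infty(\Omega_x)$ and constraint values in $Y=L^\infty(\Omega_c)$, where $\Omega_x$ is a finite measure space and $\Omega_c$ is a probability space. We write $|\cdot|_t$ for the $L^t$ norm on $X$, $Y$, or $X\times Y$. Gradients refer to the $L^2$ product $\langle\cdot,\cdot\rangle$. For an ordinary problem with $m$ constraints, each variable and each constraint has weight $1/m$, so that $|\xi|_t^t=\frac1m\sum_i|\xi^{(i)}|^t$. More generally, a problem has *size* $m\ge2$ if both spaces are finite and all weights are at least $1/m$. The exponent $p'$ is defined by $1/p+1/p'=1$.

## 2 A Line Search Filter Method with Second Order Corrections

We consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad c(x)=0. \tag{1}$$

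Let $z=(x,\lambda)$, and let $F(z)$ be the gradient of the Lagrangian $\mathcal L(z)=f(x)+\langle\lambda,c(x)\rangle$. The second component of $F$ is $c$, and $F'$ is the KKT matrix. The search direction and the new multipliers are given by Newton's method,

$$(x_k+d_k,\lambda_{k+1}):=z_k-F'(z_k)^{-1}F(z_k). \tag{2}$$

A subscript $k$ on a function denotes its value at $x_k$, and $D_k:=-f'(x_k)d_k$. The corrected point is $\bar x_k:=y^q$, where $q\ge1$, $y^0:=x_k+d_k$, and

$$y^{j+1}-y^j:=\text{the }x\text{-component of }-F'(z_k)^{-1}(0,c(y^j)). \tag{3}$$

This is option (SOC-2) of [14], repeated as in (SOC-4).

The acceptance test depends on the switching condition

$$D_k>0\quad\text{and}\quad \alpha D_k^{s_f}>\delta\theta_k^{s_\theta}. \tag{4}$$

Put $\nu:=1-\gamma_\theta$. A trial point $y$ with step size $\alpha$ *passes* if $(\theta(y),f(y))$ is outside the filter $\mathcal F_k$ and

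$$f(y)\le f_k-\eta_f\alpha D_k\qquad\text{when (4) holds}, \tag{5}$$

$$\theta(y)\le\nu\theta_k\ \text{ or }\ f(y)\le f_k-\gamma_f\theta_k\qquad\text{when (4) fails}. \tag{6}$$

The filter is built from the sets

$$\mathcal G_k:=\{(\theta,f):\theta\ge\nu\theta_k,\ f\ge f_k-\gamma_f\theta_k\}.$$

The smallest permitted step size is $\alpha_k^{\min}:=\gamma_\alpha\gamma_\theta$ if $D_k\le0$, and otherwise

$$\alpha_k^{\min}:=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_f\theta_k/D_k,\ \delta\theta_k^{s_\theta}/D_k^{s_f}\}. \tag{7}$$

**Algorithm I** (Wächter and Biegler [14])

*Given:* $z_0$; $q\ge1$; parameters $\theta^{\max}\in(\theta_0,\infty]$; $\gamma_\theta,\gamma_f\in(0,1)$; $\gamma_\alpha\in(0,1]$; $\delta>0$; $s_\theta>1$; $s_f>2s_\theta$; $\eta_f\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$.

Set $\mathcal F_0:=\{(\theta,f):\theta\ge\theta^{\max}\}$. For $k=0,1,\dots$:

1. *Newton step.* Stop if $x_k$ is a KKT point. Otherwise compute (2).
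2. *Full step.* Try $x_k+d_k$ and then $\bar x_k$, both with $\alpha=1$. If one passes, take the first that does as $x_{k+1}$ and go to Step 5.
3. *Damped step.* Repeatedly replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$. If $\alpha<\alpha_k^{\min}$, go to Step 4. If $x_k+\alpha d_k$ passes, take it as $x_{k+1}$ and go to Step 5.
4. *Restoration.* By reducing the violation, find a point $x_{k+1}$ that is acceptable to $\mathcal F_k$ and satisfies one of the inequalities in (6).
5. *Filter update.* If Step 4 was used, or if (4) fails for the accepted $\alpha$, set $\mathcal F_{k+1}:=\mathcal F_k\cup\mathcal G_k$ and call the iteration *augmenting*. Otherwise set $\mathcal F_{k+1}:=\mathcal F_k$.

We omit the safeguard of [14] for singular KKT matrices, which do not occur below. Statements about iterates are understood to hold for as long as the run lasts.

Both the upper and the lower bounds use the following form of the usual area argument for filters (see [4]).

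**Lemma 1** *(a) If iteration $l$ is augmenting, $k>l$, and $\theta_k>\nu\theta_l$, then $f_k\le f_l-\gamma_f\theta_l$.*

*(b) At most $1+L/(\gamma_f\nu\vartheta)$ augmenting iterations have $\theta_k\in(\nu\vartheta,\vartheta]$ and $f_k$ in a given interval of length $L$.*

*Proof.* Part (a) follows from (6) if $k=l+1$, and from $\mathcal G_l\subseteq\mathcal F_{k-1}$ otherwise. By (a), the objective falls by at least $\gamma_f\nu\vartheta$ between successive iterations of the kind counted in (b). □

## 3 Uniform Local Convergence Analysis

As is customary in optimal control (see [7]), we measure neighborhoods in $L^\infty$ and coercivity in $L^2$.

**Assumptions U.** *There are $K\ge1$ and $z_*=(x_*,\lambda_*)$ with $F(z_*)=0$. On the ball $|z-z_*|_\infty\le1/K$, the functions $f$ and $c$ are $C^2$, $F$ is a $C^1$ map into $X\times Y$, and the following hold.*

(U1) *$F'(z)$ and $F'(z)^{-1}$ have operator norm at most $K$ with respect to $|\cdot|_t$, for $t=1,2,\infty$.*

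(U2) *$|(F'(z)-F'(\tilde z))h|_t\le K|z-\tilde z|_{t_1}|h|_{t_2}$ whenever $t,t_1,t_2\in\{1,2,\infty\}$ and $1/t=1/t_1+1/t_2$.*

(U3) *The measure of $\Omega_x$ and $|\lambda_*|_\infty$ are at most $K$, and for all $h\in X$*
$$\langle h,\nabla^2_{xx}\mathcal L(z_*)h\rangle+K|c'(x_*)h|_2^2\ge|h|_2^2/K.$$

(U4) *Step 4 returns a point with $|x_{k+1}-x_k|_t\le K|c_k|_t$ and $|c_{k+1}|_t\le\frac12|c_k|_t$, for $t=1,\infty$.*

Conditions (U1) and (U3) are uniform versions of constraint regularity and second order sufficiency. For a typical example, let $f$ be $1/m$ times a sum of terms. Suppose that each term and each constraint involves boundedly many variables, and that each variable occurs boundedly often. If $\lambda_*$ and all derivatives up to order three are bounded, then Hölder's inequality gives (U2). If $F'$ is banded, the case $t=2$ of (U1) implies the other two cases with a larger $K$, because the entries of the inverse decay exponentially [12, Theorem 3.6]. Condition (U4) can be met near $x_*$, after doubling $K$, by running (3) from $y^0=x_k$.

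Throughout, $C,C_i$ denote large and $\kappa,\kappa_i$ small positive constants that depend only on $K$ and the parameters of Algorithm I. They do not depend on the problem, the norm, or $q$. We write $e_k:=x_k-x_*$, $\rho_k:=|z_k-z_*|_\infty$, $f_*:=f(x_*)$, and

$$R_k(\alpha):=c(x_k+\alpha d_k)-(1-\alpha)c_k.$$

We begin with estimates for the steps.

**Lemma 2** *Suppose Assumptions U hold and $\rho_k\le\kappa$. Then, for $\alpha\in[0,1]$,*

$$|x_k+d_k-x_*|_t+|\bar x_k-x_*|_t+|\lambda_{k+1}-\lambda_*|_t\le C\rho_k|e_k|_t\quad(t=2,\infty), \tag{8}$$

$$|R_k(\alpha)|_1\le C\alpha^2|e_k|_2^2,\qquad |R_k(\alpha)|_\infty\le C\alpha^2|e_k|_\infty^2, \tag{9}$$

$$|c(\bar x_k)|_t\le(C|e_k|_\infty)^q\,|R_k(1)|_t\quad(t=1,\infty). \tag{10}$$

*Proof.* Let $z^+$ be the point (2) and $\tilde z:=(x_*,\lambda_k)$. Since $F$ is affine in $\lambda$, we have $F(\tilde z)=F'(\tilde z)(0,\lambda_k-\lambda_*)$. Therefore

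$$F'(z_k)(z^+-z_*)=[F'(z_k)-F'(\tilde z)](0,\lambda_k-\lambda_*)+\int_0^1[F'(z_k)-F'(\tilde z+s(e_k,0))](e_k,0)\,ds.$$

Now (U1) and (U2) bound the first and third terms of (8). In particular $|d_k|_t\le2|e_k|_t$ for $t=2,\infty$. Since $c'(x_k)d_k=-c_k$, (U2) gives (9), and also $|c(y^0)|_t\le C|e_k|_\infty|e_k|_t$ for $t=2,\infty$.

The increments in (3) satisfy $c'(x_k)(y^{j+1}-y^j)=-c(y^j)$ and $|y^{j+1}-y^j|_t\le K|c(y^j)|_t$. While the points $y^j$ stay within $L^\infty$-distance $3|e_k|_\infty$ of $x_k$, (U2) yields

$$|c(y^{j+1})|_t\le3K^2|e_k|_\infty|c(y^j)|_t\le\tfrac12|c(y^j)|_t\qquad(t=1,2,\infty).$$

The increments then have total length at most $2K|c(y^0)|_t$, so by induction the points do stay within that distance. This proves (10) and the rest of (8). □

The analysis uses the augmented Lagrangian

$$V(x):=\mathcal L(x,\lambda_*)-f_*+\tfrac K2|c(x)|_2^2,$$

whose local convexity is classical [10].

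**Lemma 3** *Suppose Assumptions U hold. On the ball $|x-x_*|_\infty\le\kappa$ the function $V$ is convex, $|\nabla V(x)|_t\le C|x-x_*|_t$ for $t=2,\infty$, and*

$$|x-x_*|_2^2/C\le V(x)\le C|x-x_*|_2^2,\qquad |f(x)-f_*-V(x)|\le C|c(x)|_1. \tag{11}$$

*If $\rho_k\le\kappa$ and $\alpha\in[0,1]$, then*

$$|D_k-2V_k|\le C(\rho_kV_k+|c_k|_1),\qquad f(x_k+\alpha d_k)\le f_k-\alpha D_k+C\alpha^2V_k. \tag{12}$$

*Proof.* The gradient of $V$ is the first component of $F(x,\lambda_*+Kc(x))$, so (U1) gives its bound. Moreover,

$$V''(x)[h,h]=\langle h,\nabla^2_{xx}\mathcal L(x,\lambda_*+Kc(x))h\rangle+K|c'(x)h|_2^2.$$

By (U1) and (U2), this differs from $V''(x_*)[h,h]$ by at most $C|x-x_*|_\infty|h|_2^2$. With (U3) we obtain convexity, the first part of (11), and $|V'(x_k)e_k-2V_k|\le C\rho_kV_k$. The second part of (11) holds because $\lambda_*$ and $c(x)$ are bounded in $L^\infty$.

The first part of (12) follows from (8) and the identity

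$$D_k=V'(x_k)e_k-V'(x_k)(e_k+d_k)-\langle\lambda_*+Kc_k,c_k\rangle.$$

Finally, $f=\mathcal L(\cdot,\lambda_*)-\langle\lambda_*,c\rangle$ satisfies $f''(x)[h,h]\le(K+K^2)|h|_2^2$, which gives the second part. □

By (9) and (11) we can fix a constant $\beta\in(0,1]$ with $\beta|R_k(\alpha)|_1\le\alpha^2V_k/4$. Define

$$\Psi(x):=V(x)+\beta|c(x)|_1,\qquad N(x):=|x-x_*|_\infty+2K|c(x)|_\infty.$$

In the rest of this section, Assumptions U hold and $\rho_0\le r_0$, where the constant $r_0$ is chosen sufficiently small after all others. The next lemma shows that $\Psi$ and $N$ never increase, whatever the filter decides.

**Lemma 4** *The sequences $\Psi_k$ and $N_k$ are nonincreasing, and $\rho_k,\Psi_k\le Cr_0$. For $\Phi\in\{\Psi,N\}$ and $\alpha\in[0,1]$,*

$$\Phi(x_k+\alpha d_k)\le(1-\alpha/2)\Phi_k,\qquad\Phi(\bar x_k)\le\Phi_k/2. \tag{13}$$

*Proof.* Suppose inductively that $\rho_k\le\max\{\rho_0,N_0\}\le Cr_0$. By (8) and (11), both $V(x_k+d_k)$ and $V(\bar x_k)$ are at most $V_k/4$. Convexity gives

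$$\Psi(x_k+\alpha d_k)\le(1-\alpha)\Psi_k+\alpha V_k/4+\alpha^2V_k/4.$$

From (8) and (9) we get

$$N(x_k+\alpha d_k)\le(1-\alpha)N_k+C\alpha\rho_k|e_k|_\infty.$$

By (10), the same bounds with $\alpha=1$ hold at $\bar x_k$. This proves (13).

In a restoration step, (U4) gives $N_{k+1}\le N_k$ directly. Also, $V$ increases by at most $Cr_0|c_k|_1$, while $\beta|c|_1$ decreases by at least $\beta|c_k|_1/2$. Hence $\Psi_{k+1}\le\Psi_k$. In every case $|\lambda_{k+1}-\lambda_*|_\infty\le|e_k|_\infty\le N_0$, which closes the induction. □

In [14], level lines of an exact penalty function separate the filter from new trial points. Part (a) of the next lemma uses this idea, with $\Psi$ in place of the penalty function.

**Lemma 5** *Suppose $|\xi|_1\le\|\xi\|$ for all $\xi\in Y$. There are constants $C_1,\kappa_1$ with the following properties.*

*(a) A trial point $y$ with $\Psi(y)+C_1\theta(y)<\Psi_k$ is acceptable to $\mathcal F_k$ and satisfies one of the inequalities in (6).*

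*(b) If $\theta_k\le\kappa_1\Psi_k$, then $D_k\ge\Psi_k$. Moreover, the inequality in (5) holds for $\bar x_k$ with $\alpha=1$, and for $x_k+\alpha d_k$ with $\alpha\le\kappa_1$.*

*(c) If (4) holds for some $\alpha\le1$, then $\theta_k\le C\Psi_k^{s_f/s_\theta}\le\kappa_1\Psi_k$.*

*Proof.* (a) Suppose $(\theta(y),f(y))\in\mathcal G_l$ for some $l\le k$. Then $\theta_l\le\theta(y)/\nu$ and $f_l\le f(y)+\gamma_f\theta_l$. Lemma 4 and (11) give, for a suitable $C_1\ge1$, the contradiction

$$\Psi_k\le\Psi_l\le f_l-f_*+C\theta_l\le\Psi(y)+C_1\theta(y).$$

In addition, $\theta(y)<\Psi_k\le Cr_0<\theta^{\max}$.

(b) Let $\varepsilon:=r_0+\kappa_1$. By (8)–(12),

$$f_k-f_*\ge(1-C\varepsilon)\Psi_k,\qquad|D_k-2\Psi_k|\le C\varepsilon\Psi_k,\qquad f(\bar x_k)-f_*\le C\varepsilon\Psi_k.$$

For small $\varepsilon$ the claims follow from $\eta_f<\frac12$ and the second part of (12).

(c) By (12), $D_k\le C\Psi_k$. Insert this in (4) and use $\Psi_k\le Cr_0$. □

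We can now give a radius within which all steps are full.

**Theorem 1** *Suppose Assumptions U hold, $\rho_0\le r_0$, and $|\xi|_1\le\|\xi\|\le\Lambda|\xi|_1$ on $Y$. There is a constant $C_2$ such that, if*

$$|x_j-x_*|_\infty\le\Lambda^{-1/q}/C_2$$

*for some $j$, then every iteration $k\ge j$ takes a full step and $\rho_{k+1}\le C\rho_k^2$. In particular, for $\theta=|c|_1$ this holds for all $k\ge0$.*

*Proof.* For $k\ge j$ we have $|e_k|_\infty\le N_j\le C|e_j|_\infty$. By (9)–(11),

$$C_1\theta(\bar x_k)\le C\Lambda(C|e_j|_\infty)^q\Psi_k<\Psi_k/2$$

if $C_2$ is large. Together with (13), this shows that Lemma 5(a) applies to $\bar x_k$. If (4) holds, parts (c) and (b) give (5). Thus $\bar x_k$ passes, and Step 2 succeeds. The rate follows from (8). For the last statement, take $r_0\le1/(2C_2)$. □

We turn to $\theta=|c|_p$ with $1<p\le\infty$. Here

$$|\xi|_1\le|\xi|_p\le|\xi|_1^{1/p}|\xi|_\infty^{1/p'},\qquad\text{and}\qquad|\xi|_p\le m^{1/p'}|\xi|_1\ \text{ for size }m. \tag{14}$$

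**Lemma 6** *Let $\theta=|c|_p$ and $0<P\le1$. Put $M:=P^{-1/p'}$, or $M:=\min\{m,1/P\}^{1/p'}$ for a problem of size $m$. Then at most $CM$ iterations have $P/2<\Psi_k\le P$.*

*Proof.* Note that $1\le M\le1/P$. For the iterations in question, (9) and (14) give $\theta_k\le CMP$ and $|R_k(\alpha)|_p\le C\alpha^2MP$. Let $\bar\alpha:=\kappa_2/M$, with $\kappa_2\le\kappa_1$ small. For $y=x_k+\alpha d_k$ and $\alpha\le\bar\alpha$, (13) yields

$$\Psi(y)+C_1\theta(y)\le\Psi_k-\alpha P/4+C\alpha^2MP+C_1\theta_k\le\Psi_k-\alpha P/8+C_1\theta_k. \tag{15}$$

We distinguish two cases, with $\kappa_3$ small relative to $\tau_1\kappa_2$.

*Case a): $\theta_k\le\kappa_3P/M$.* By (15) and Lemma 5, every step size in $[\tau_1\bar\alpha,\bar\alpha]$ passes. Also $\alpha_k^{\min}\le2\theta_k/P<\tau_1\bar\alpha$. Backtracking cannot skip this interval, so a step of size at least $\tau_1\bar\alpha$ is taken. By (13), this can happen at most $CM$ times before $\Psi_k\le P/2$.

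*Case b): $\theta_k>\kappa_3P/M$.* Then $\theta_k>\kappa_3\Psi_k^2$. Since $s_f>2s_\theta$ and $\Psi_k\le Cr_0$, Lemma 5(c) shows that the iteration is augmenting. Cover $(\kappa_3P/M,CMP]$ by the intervals $(\nu\vartheta,\vartheta]$ with $\vartheta=\nu^{-i}\kappa_3P/M$ and $1\le i\le C(1+\log M)$. If $\theta_k$ lies in such an interval, then $|f_k-f_*|\le P+C\vartheta$. By Lemma 1(b), the interval accounts for at most $C(1+P/\vartheta)$ iterations. The sum over $i$ is at most $CM$. □

**Theorem 2** *Suppose Assumptions U hold, $\rho_0\le r_0$, and $\theta=|c|_p$ with $1<p\le\infty$. Then*

$$|x_k-x_*|_2^2+|c_k|_1\le C_p\,k^{-p'}\qquad(k\ge1),$$

*where $C_p$ also depends on $p$. For a problem of size $m$, every iteration $k\ge Cm^{1/p'}\log m$ takes a full step.*

*Proof.* We may assume $\Psi_0\le1$. Summing Lemma 6 over $P=1,\frac12,\frac14,\dots$ shows that at most $C_p\varepsilon^{-1/p'}$ iterations have $\Psi_k>\varepsilon$. The first claim follows, because $\Psi_k$ is nonincreasing.

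For size $m$ we have $|e_k|_\infty^2\le m|e_k|_2^2\le Cm\Psi_k$. Hence Theorem 1 applies, with $\Lambda=m^{1/p'}$, once $\Psi_k\le\kappa m^{-3}$. This requires at most $C\log m$ halvings, each of which takes at most $Cm^{1/p'}$ iterations. □

## 4 Lower Bounds

### 4.1 A Block with Two Variables

All our examples contain the block

$$\min\ \tfrac12u^2\quad\text{subject to}\quad\psi(u,v):=u^2+(1+u)v=0. \tag{16}$$

The examples consist of uncoupled blocks with uniformly bounded derivatives up to order three. Each block is solved at the origin, where it satisfies the second order sufficient conditions and has one of finitely many nonsingular KKT matrices. Hence (U1)–(U3) hold for every $K\ge K_0$, with an absolute constant $K_0$.

From now on $K\ge K_0$. The restoration phase may be any procedure that satisfies (U4) and moves only the pairs $(u,v)$ of violated blocks. The Gauss–Newton method for the constraints has these properties if $K_0$ is large enough.

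With a zero multiplier, the Hessian of (16) is $\operatorname{diag}(1,0)$. The new multiplier is again zero, and the Newton step is

$$d_u=-u,\qquad d_v=\frac{u(2u+v)-\psi}{1+u}.$$

A step of size $\alpha$ therefore gives

$$u^+=(1-\alpha)u,\qquad\psi^+=(1-\alpha)\psi+\alpha^2Q,\qquad Q:=u^2-ud_v. \tag{17}$$

A correction (3) changes only $v$, and it multiplies the residual by $u/(1+u)$. Two consecutive full steps solve the block exactly: the first gives $u=0$ and the second $v=0$.

If $0<u\le\frac1{10}$ and $|\psi|\le u^2$, then $-2u^2\le v\le0$ and $0\le d_v\le3u^2$. Consequently

$$u^2/2\le Q\le u^2,\qquad\text{and}\qquad\psi^+\ge2(u/2)^{q+2}\ \text{ after either kind of full step}. \tag{18}$$

We say that a run *follows the block from iteration $k_0$* if, from then on, it contains a pair $(u_k,v_k)$ whose Newton steps and corrections are those just described, and all constraints other than $\psi(u_k,v_k)=0$ are satisfied.

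**Lemma 7** *Suppose a run follows the block from $k_0$, and $|\psi_k|\le b$ for $k\ge k_0$, where $b>0$. Let*

$$2b^{1/(q+2)}\le\underline u\le u_{k_0}\le1/(20K),$$

*and let $k_1\le\infty$ be the first index after $k_0$ with $u_{k_1}<\underline u$. Then no iteration $k_0\le k<k_1$ takes a full step, and each satisfies*

$$|u_{k+1}-u_k|\le\sqrt{2|\psi_k|}+\sqrt{2|\psi_{k+1}|}. \tag{19}$$

*Proof.* We show at the same time that $u_k+2K|\psi_k|$ does not increase. By induction we then have $u_k\le2u_{k_0}\le1/(10K)$ and $|\psi_k|\le b\le u_k^2$, so (18) applies. A full step would give $\psi_{k+1}\ge2b$, which is excluded.

In a damped step, monotonicity follows from (17) and $2Ku_k\le1$. The bound (19) follows from $(\alpha u_k)^2\le2\alpha^2Q\le2|\psi_k|+2|\psi_{k+1}|$.

In a restoration step, (U4) gives $|u_{k+1}-u_k|\le K|\psi_k|$ and $|\psi_{k+1}|\le|\psi_k|/2$. Both claims follow, because $K^2b\le1$. □

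### 4.2 The $\ell_p$ Norms

By (19), a long step must begin or end at a comparatively infeasible point. The next lemma shows that the filter admits few such points. Here $s$ is the weight of the block, and $\mu$ allows for a small contribution from other blocks.

**Lemma 8** *There are constants $r_1\le r_0$ and $\kappa_4$ with the following property. Let $1<p\le\infty$, $0<s\le1$, $0<r\le r_1$, and $0\le\mu\le r^2/4$. Put*

$$\Lambda:=s^{-1/p'},\qquad b:=r^2/(\gamma_f\Lambda),\qquad\underline u:=2b^{1/(q+2)},$$

*and assume $\underline u\le r$. Suppose a run follows the block from $k_0$, with $u_{k_0}=r$ and $\psi_{k_0}=b$, and that for $k\ge k_0$*

$$\theta_k=s^{1/p}|\psi_k|,\qquad0\le f_k\le s(u_k^2/2+\mu),\qquad D_k\le s(u_k^2+\mu).$$

*Then Lemma 7 applies. Furthermore, let $2\underline u\le U\le r$ and $\mu\le U^2/4$. Then $u_k$ cannot drop below $U/2$ until at least $\kappa_4\Lambda$ iterates after $k_0$ have satisfied $U/2\le u_k<U$.*

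*Proof.* We have $\gamma_f\theta_{k_0}=sr^2>f_{k_0}$ and $D_{k_0}\le2\theta_{k_0}$. Since $s_f>s_\theta$ and $\theta_{k_0}\le r_1^2/\gamma_f$, condition (4) fails at $k_0$ if $r_1$ is small. Thus iteration $k_0$ is augmenting. All later objective values are nonnegative, so Lemma 1(a) gives $|\psi_k|\le b$. Hence Lemma 7 applies, provided $r_1\le1/(20K)$.

Suppose $j$ is the first index after $k_0$ with $u_j<U/2$, and let $i$ be the last earlier index with $u_i\ge U$. For $i<k<j$ we have $U/2\le u_k<U$, $0\le f_k\le sU^2$, and $D_k\le2sU^2$. By (19),

$$U/2\le2\sqrt{2b}+2\sqrt2\sum_{i<k<j}\sqrt{|\psi_k|}. \tag{20}$$

If (4) holds at one of these indices, then $s_f>2s_\theta$ gives $s^{1/p}|\psi_k|\le Cs^2U^4$, and so $|\psi_k|\le C(U/\Lambda)^2$. Call an index *large* if $|\psi_k|>(BU/\Lambda)^2$. For a sufficiently large constant $B$, all large indices are augmenting.

Let $b_l:=\nu^lb$. By Lemma 1(b), at most $1+U^2/(\gamma_f\nu\Lambda b_l)$ large indices have $|\psi_k|\in(\nu b_l,b_l]$. Summing over those $l\ge0$ with $b_l>(BU/\Lambda)^2$, we obtain

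$$\sum_{k\text{ large}}\sqrt{|\psi_k|}\le\sum_l\Big(\sqrt{b_l}+\frac{CU^2}{\Lambda\sqrt{b_l}}\Big)\le C\sqrt b+\frac{CU}{B},$$

where $C$ does not depend on $B$. Also $\sqrt b\le U^{3/2}\le U\sqrt{r_1}$. For large $B$ and small $r_1$, the first term and the large indices together contribute at most $U/4$ to the right side of (20). Every other index contributes at most $2\sqrt2BU/\Lambda$. There must therefore be at least $\Lambda/(8\sqrt2B)$ of them. □

**Theorem 3** *Let $\theta=|c|_p$ with $1<p\le\infty$, let $\Lambda:=m^{1/p'}$, and let the restoration phase be as in Section 4.1. Consider*

$$\min\ \frac1{2m}\sum_{i=1}^m(u^{(i)})^2\quad\text{subject to}\quad\psi(u^{(i)},v^{(i)})=0,\quad i=1,\dots,m. \tag{21}$$

*Suppose that $0<r\le r_1$ and*

$$J:=\Big\lfloor\frac{\log_2(\gamma_f\Lambda r^q)}{q+2}\Big\rfloor-1\ge0.$$

*Then there is a starting point with $\rho_0=r$ such that no iteration $0\le k\le\kappa_4\Lambda J$ takes a full step. If $J\ge1$, then also $|x_k-x_*|_\infty\ge r/2$ for $k\le\kappa_4\Lambda$.*

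*Proof.* Apply Lemma 8 with $s=1/m$, $\mu=0$, and $k_0=0$. Start the first block at $u=r$, $\psi=b$, and set all other variables and all multipliers to zero. The other blocks never move. Since $J=\lfloor\log_2(r/\underline u)\rfloor$, we have $\underline u\le r$, and the lemma applies to $U=2^{-j}r$ for $0\le j<J$. The intervals $[U/2,U)$ are disjoint, so the index in Lemma 7 satisfies $k_1>\kappa_4\Lambda J$. The choice $U=r$ gives the last claim. □

From the same starting point, Newton's method solves (21) in two iterations. By Theorem 1, so does Algorithm I with $\theta=|c|_1$.

**Corollary 1** *Fix $1<p\le\infty$, $K\ge K_0$, and the parameters of Algorithm I, and let $\theta=|c|_p$. The following worst-case orders hold over all runs satisfying Assumptions U.*

*(i) For fixed $q$ and size $m$, the largest starting radius that guarantees only full steps is $\Theta(m^{-1/(qp')})$.*

*(ii) For fixed $q$, size $m$, and a fixed starting radius $r\le r_1$, the number of iterations without a full step is $\Theta(m^{1/p'}\log m)$.*

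*(iii) For fixed $q$ and $r\le r_1$, the supremum of $|x_k-x_*|_2^2$ over all sizes is $\Theta(k^{-p'})$.*

*(iv) For size $m$ and fixed $r\le r_1$, the smallest $q$ that guarantees only full steps is $\Theta(\log m)$.*

*Proof.* Theorems 1 and 2 give the guarantees. In (iv), any $q\ge\log_2\Lambda$ suffices, because $r\le1/(2C_2)$.

Conversely, by Theorem 3 the first step can fail to be full whenever $r\le r_1$ and $\gamma_f\Lambda r^q\ge2^{q+2}$. This gives (i) and (iv). Part (ii) follows from $J=\Theta(\log m)$. For (iii), take $m=\lceil(k/\kappa_4)^{p'}\rceil$. For large $k$ we then have $J\ge1$ and $|e_k|_2^2\ge r^2/(4m)$. □

### 4.3 Other Norms, Scalings, and Parameters

Theorem 3 relies on the margin $\gamma_f\theta$, and its constants deteriorate as $\gamma_f\to0$. One might therefore hope to avoid the delay by rescaling the objective, or by letting the parameters depend on $m$. We now exclude this possibility.

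Let $\|\cdot\|$ be an absolute norm on $\mathbb R^m$, that is, one that depends only on the moduli of the components. Such a norm is monotone in these moduli. Its *distortion* is

$$\Lambda:=\max_{\xi\ne0}\frac{\|\xi\|}{|\xi|_1}\cdot\max_{\xi\ne0}\frac{|\xi|_1}{\|\xi\|}.$$

Any multiple of the $\ell_p$ norm has distortion $m^{1/p'}$. Let $w$ be the largest norm of a coordinate vector, and number the constraints so that the first coordinate attains it. For $\omega>0$, consider

$$\min\ \omega\Big(\tfrac12a^2+\tfrac12u^2+a^2u-\sum_{i=2}^m\xi^{(i)}\Big)\quad\text{subject to}\quad\psi(u,v)=0,\quad\xi^{(2)}=\dots=\xi^{(m)}=0. \tag{22}$$

For $\omega=1/m$ this problem satisfies (U1)–(U3) at $x_*=0$. Other values of $\omega$ rescale its objective.

**Theorem 4** *Let $r>0$, $r^2\le1/(20K)$, and $\Lambda\ge16(2/r)^{2q+2}$. There is a starting point for (22) with $\rho_0=r$ such that the following hold for every $\omega>0$ and all parameters of Algorithm I.*

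*(a) With a restoration phase as in Section 4.1, no iteration $1\le k\le r\sqrt\Lambda/12$ takes a full step.*

*(b) If $\gamma_fw<\tau_1\omega/2$, then no iteration $1\le k\le r^2\Lambda/96$ takes a full step or calls the restoration phase.*

*In both cases $|x_k-x_*|_\infty\ge r^2/2$ during these iterations.*

*Proof.* The maximum of $\|\xi\|/\sum_i|\xi^{(i)}|$ is $w$. Hence there is a vector $\hat\xi\ge0$ with component sum $1$ and $\|\hat\xi\|=w/\Lambda$. By monotonicity, $\hat\xi^{(1)}\le1/\Lambda\le\frac12$. Set this component to zero, and rescale the vector so that its sum is $2r^2$. The result $\xi_0$ satisfies $\|\xi_0\|\le wb$, where $b:=4r^2/\Lambda$. Start from

$$a=r,\qquad u=r^2,\qquad\psi(u,v)=0,\qquad\xi=\xi_0,\qquad\lambda_0=\lambda_*.$$

Substitution in (2) gives $d_a=-r$, $d_u=d_v=0$, and $d_\xi=-\xi_0$. We also have $f_0<0$ and $D_0=\omega r^2(2r^2-1)<0$. The point $x_0+d_0$ is feasible, so it passes, and iteration $0$ is augmenting.

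From iteration $1$ on, $a=0$ and $\xi=0$. The run follows the block with $u_1=r^2$, $\theta_k=w|\psi_k|$, and $f_k=\omega u_k^2/2\ge0$. Because of the filter entry $\mathcal G_0$,

$$|\psi_k|<b':=\nu\theta_0/w<b\qquad(k\ge1). \tag{23}$$

The assumption on $\Lambda$ permits $\underline u=r^2/2$ in Lemma 7. By (19), each iteration $1\le k<k_1$ moves $u$ by at most $2\sqrt{2b}$. Thus $k_1-1\ge r^2/(4\sqrt{2b})\ge r\sqrt\Lambda/12$, which proves (a).

For (b), we show by induction that all iterations $1\le k<k_1$ take damped steps. By (17), $u_k$ and $f_k$ then decrease, and $\psi_k\ge0$. Full steps are excluded by (18) and (23). Put $\hat\alpha:=b'/u_k^2<1$. For $\alpha\in[\tau_1\hat\alpha,\hat\alpha]$, the trial point $y$ has

$$0\le\psi\le(1-\alpha)\psi_k+\alpha b'<b',$$

so it avoids $\mathcal F_0\cup\mathcal G_0$. Since $D_k=\omega u_k^2$, we also have

$$f_k-f(y)\ge\alpha D_k/2\ge\omega\tau_1b'/2>\gamma_fwb'>\gamma_f\theta_l\qquad(1\le l\le k).$$

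Hence $y$ avoids all later filter entries and satisfies both (5) and (6). Finally, $\alpha_k^{\min}\le\gamma_fwb'/D_k<\tau_1\hat\alpha$. A damped step is therefore accepted.

Let $\alpha_k$ be its size, and put $\Delta_k:=u_k-u_{k+1}$. Then $\alpha_k\le2\Delta_k/r^2$, and (17) and (18) give

$$\psi_{k+1}-\psi_k\ge\Delta_k^2/2-\alpha_kb.$$

We may assume $k_1<\infty$. Summing over $1\le k<k_1$, we have $r^2/2\le\sum\Delta_k\le r^2$, and hence $\sum\Delta_k^2\le6b$. The Cauchy–Schwarz inequality yields $k_1-1\ge r^4/(24b)=r^2\Lambda/96$. □

For an unweighted sum and an unweighted $\ell_p$ norm we have $\omega=w=1$. Part (b) then applies to the values $\gamma_f=10^{-5}$ and $\tau_1=\frac12$ used in [15]. It gives a delay of order at least $m^{1-1/p}$, whatever restoration phase is provided.

**Corollary 2** *Fix $q$ and $K\ge K_0$. For each $m$, let an absolute norm on $\mathbb R^m$ with distortion $\Lambda_m$ be given. The following are equivalent.*

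*(i) For some scalings of the objective and the norm, and some parameters, all of which may depend on $m$, there is a radius independent of $m$ within which Algorithm I takes only full steps on every problem satisfying Assumptions U before rescaling.*

*(ii) $\sup_m\Lambda_m<\infty$.*

*Proof.* If (ii) holds, scale the norms so that $|\xi|_1\le\|\xi\|\le\Lambda_m|\xi|_1$, and apply Theorem 1. If (ii) fails, then for every small $r$ Theorem 4 applies for some $m$. In that example both full steps are rejected in iteration $1$, before any restoration can occur. □

## 5 Slow Convergence in Function Space

On each finite problem the delay eventually ends. In function space, a gliding hump construction makes it recur on sets of ever smaller measure.

**Theorem 5** *Let $\theta=|c|_p$ with $1<p\le\infty$. Fix $q$ and the parameters of Algorithm I, with $\tau_1=\tau_2$, and use Gauss–Newton restoration. Let $\varepsilon_k>0$ tend to zero, and let $a_0>0$ be sufficiently small. Then there are a problem on $X=L^\infty(0,1)^3$ satisfying Assumptions U with $K=K_0$, and a starting point with $\rho_0=a_0$, such that $\lambda_k=\lambda_*$ for all $k$ and $|x_k-x_*|_\infty\to0$, but infinitely many steps are not full and*

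$$|x_k-x_*|_2^2\ge\varepsilon_k\,k^{-p'}\qquad\text{for infinitely many }k. \tag{24}$$

*Proof.* Each point of $(0,1)$ carries variables $(a,u,v)$, an objective $\tilde f$, and a constraint $\tilde c$. The objective $f$ is the integral of $\tilde f$. The variable $a$ acts as a clock that releases the block (16) at a chosen time.

*Block types.* A *waiting* block has

$$\tilde f=\tfrac12a^2+\tfrac13a^3+\tfrac12u^2,\qquad\tilde c=\psi(u,v),$$

and starts at $(a_0,0,0)$. Its Newton step changes only $a$, and leads to $T(a):=a^2/(1+2a)\in(0,a/4]$. Corrections and restoration do not move it.

Fix a smooth function $\zeta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $0<\hat a\le a_0$ and $0\le b\le r\le\hat a^3$, a block of *type* $(\hat a,r,b)$ has

$$\tilde f=\tfrac12a^2+\tfrac13a^3\zeta\Big(\frac a{8\hat a}\Big)+\tfrac12\Big(u-r\zeta\Big(\frac a{\hat a}\Big)\Big)^2,\qquad\tilde c=\psi(u,v)-b\,\zeta\Big(\frac a{\hat a}\Big).$$

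It starts at $a=a_0$, $u=r$, $\psi(u,v)=b$. Its derivatives up to order three are bounded on the unit ball by an absolute constant, and at the origin it agrees with a waiting block to second order. Hence Assumptions U hold for any assignment of types to countably many intervals. Since no objective depends on $v$, the multipliers remain equal to $\lambda_0=\lambda_*=0$.

A block of type $(\hat a,r,b)$ behaves as follows.

- While $a\ge4\hat a$, only $a$ moves. The steps and the values of $\tilde f$ and $\tilde c$ are those of a waiting block.
- At $a=\hat a$ it is still feasible. Its Newton step leads to $a=0$ and leaves $(u,v)$ unchanged.
- At $a=0$ the clock no longer moves, and the block behaves as (16).

*Inductive step.* Suppose that $(0,S)$ consists of waiting blocks, and that finitely many intervals with assigned types make up the rest. Suppose also that at iteration $k$ all blocks outside $(0,S)$ are at the origin. Initially this holds with $S=1$ and $k=0$.

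Let $a_k>0$ be the value of the waiting clocks. These clocks are at least $T(a_k)$ at all trial points up to and including iteration $k$. By Lemma 5(b) and (7), a feasible iterate is never augmenting. Thus $\mathcal F_k\subseteq\{\theta\ge\Theta\}$ for some $\Theta>0$.

Put $\hat a:=T(T(a_k))$ and $r:=\hat a^3$. For a small $s>0$, define $\Lambda$, $b$, and $\underline u$ as in Lemma 8, and put $S':=sr^2/4$. Keep the blocks in $(0,S')$ waiting. Give type $(\hat a,r,b)$ to the adjacent interval of length $s$, and type $(\hat a,0,0)$ to the rest of $(0,S)$. Since $4\hat a\le T(a_k)$, this changes no step, function value, or decision before iteration $k$.

We claim that iterations $k$, $k+1$, and $k+2$ accept the uncorrected Newton step. Each starts at a feasible point, so (4) holds. In each block the objective falls from $a^2/2+O(a^3)$ to $O(a^4)$, while the contribution to $D$ is $a^2+O(a^3)$. Thus (5) holds for small $a_0$. The first two trial points are feasible. The third has $\theta=s^{1/p}b=sr^2/\gamma_f$, which is less than $\Theta$ for small $s$. This proves the claim.

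At iteration $k_0:=k+3$, the blocks of type $(\hat a,0,0)$ are at the origin. On the interval of length $s$ we have $a=0$, $u=r$, and $\psi=b$. From then on the waiting blocks contribute between $0$ and $S'$ to $f$ and to $D$. For small $s$, Lemma 8 therefore applies with $\mu=r^2/4$ and $U=r$. No step from $k_0$ to $k_*:=k_0+\lceil\kappa_4\Lambda\rceil$ is full, and

$$|x_{k_*}-x_*|_2^2\ge\tfrac14sr^2=\tfrac14r^2\Lambda^{-p'}\ge\tfrac14r^2\kappa_4^{p'}k_*^{-p'}.$$

The number $r$ was fixed before $s$, and $k_*\to\infty$ as $s\to0$. We can therefore choose $s$ so that also $\varepsilon_{k_*}\le\frac14r^2\kappa_4^{p'}$ and $S'\le S/2$.

The iterates of the current problem are constant on finitely many intervals, so they form a run on a problem of finite size. By Theorem 2, its steps are eventually full. Two full steps bring the released blocks to the origin, while the waiting clocks remain positive. The inductive hypothesis then holds again, with $S'$ in place of $S$.

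*The limit.* Every point of $(0,1)$ receives its final type after finitely many stages, and no stage changes the decisions of earlier ones. The run on the resulting problem therefore contains all the delays constructed above, which gives (24). It also contains infinitely many full steps, so $N_k\to0$ by Lemma 4. □

**Remark 1** *This run converges to a regular second order sufficient solution, with exact Hessians and exact multipliers, and yet its convergence is not even R-linear. Thus Theorem 1 of [14] does not extend to problems in $L^\infty$ when $p>1$. By Theorem 2, the sequence $\varepsilon_k$ in (24) cannot be replaced by one that tends to infinity. With $\theta=|c|_1$, the same problem and starting point give quadratic convergence by Theorem 1.*

## 6 Conclusions

The choice of norm does not matter for the asymptotic theorem of Wächter and Biegler, but it decides whether that theorem is uniform in the dimension. Under Assumptions U, with exact Hessians and a start near the solution, one correction suffices in every dimension if the violation is measured in the averaged $\ell_1$ norm. For the averaged $\ell_p$ norm with $p>1$, a fixed radius requires $\Theta(\log m)$ corrections of the form (3), and any fixed number of them permits a delay of $\Theta(m^{1-1/p}\log m)$ iterations. Rescaling and parameter tuning cannot make this delay bounded. We have not analyzed corrections that re-evaluate the Jacobian, or additional safeguards such as the filter resets and watchdog steps of [15].
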